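# Extremal Expectile Predictions for Lévy-Driven Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We predict extreme expectiles of a heavy-tailed random field at one site from its values at $N$ other sites. For a Student elliptical field, the observations raise the tail index from $\alpha$ to $N+\alpha$. We determine what happens for stationary moving averages on the $d$-dimensional torus. The driving Lévy noise has a jump density with balanced regularly varying tails, of any tail index $\alpha>0$, and either a Gaussian part or enough small jumps. For almost every design and an open dense set of smooth kernels, the conditional tail index is $N+k\alpha$. Here $k\ge (N+1)/(d+1)$ is the least number of translates of the kernel with a linear combination that vanishes at every observed site but not at the target. We obtain an exact equivalent of the conditional density, with an explicit constant, and a predictor asymptotically equivalent to the true conditional expectile. On $\mathbb R^d$, with symmetric stable noise, we show that an exact equivalent exists for every non-degenerate globally subanalytic kernel, possibly with a logarithmic factor. We also compute the equivalent for the Gaussian kernel on the line.

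**Keywords:** *Conditional tail index; Extremal expectile; Lévy basis; Moving average; Spatial prediction.*
**AMS Classification:** 60G60; 60G70; 60E07; 62M30

## 1. Introduction

Kriging describes the centre of the conditional law of a random field at an unobserved site. Risk assessment needs its tail: how large can the field be at $t_0$ when nothing unusual is recorded at $t_1,\dots,t_N$? Maume-Deschamps, Rullière and Usseglio-Carleve (2018) studied this question for expectiles of elliptical fields. They built an extremal predictor on an assumed power relation between conditional and unconditional tails, which they checked on four families. For a Student field with $\alpha$ degrees of freedom, the conditional tail index is $N+\alpha$, and the tail constant is inversely proportional to the density of the observations. Usseglio-Carleve (2018) treated other heavy-tailed elliptical laws and their estimation.

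In these models one random scale multiplies the whole field. Models with local extremes are usually built differently, by smoothing a Lévy noise with a kernel. Their densities have no closed form. Linear predictors are available in the stable case (Karcher et al., 2013). Given one observation, a stable variable may have conditional moments of all orders below $1+2\alpha$ (Samorodnitsky and Taqqu, 1994, Chapter 5; Cioczek-Georges and Taqqu, 1995; Fries, 2022). An extremal predictor requires more than moments, namely an exact equivalent of the joint density along a coordinate axis.

Kaleta and Sztonyk (2019) give such equivalents when the Lévy measure has a suitable density in the direction considered, so that one jump suffices. Hiraba (1994) treats stable laws with finitely many jump directions, and Watanabe (2007) gives bounds for general ones. For a smooth moving average in dimension $d$, the Lévy measure lives on a cone of dimension at most $d+1$ in $\mathbb R^{N+1}$. It is therefore singular as soon as $N>d$. To our knowledge, the conditional tail had not been determined in this situation.

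Our main result, Theorem 4.1, determines it for generic smooth kernels on the torus, under Assumptions 1 and 2 on the noise and the sites. An unobserved extreme is produced by exactly $k$ large jumps whose effects cancel at all the observed sites, and the conditional tail index is

$$\kappa=N+k\alpha,\qquad \frac{N+1}{d+1}\le k\le N+1 .$$

The data enter the tail only through their density, as for the Student field. The exponent, however, differs from the elliptical one whenever $N>d$. Theorem 4.2 is a complement on $\mathbb R^d$. For symmetric stable noise and non-degenerate globally subanalytic kernels, it gives an exact equivalent without any genericity condition, but with no formula for $\kappa$.

Counting the jumps needed to reach a point is an idea from small-time density estimates (Ishikawa, 1994; Picard, 1997) and hidden regular variation (Lindskog et al., 2014). Two difficulties arise here. Nearby jumps of arbitrarily large size can almost cancel, so the relevant configurations need not form a compact set. Moreover, stationarity ties all the coordinates to one kernel, so they cannot be perturbed separately. We compactify the configurations by resolution of singularities, and prove transversality on the compactification by perturbing that one kernel. Resolution was applied to integrals by Atiyah (1970), and combined with interpolation to treat colliding points by Ancona and Letendre (2023).

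Section 2 presents the model. Section 3 constructs the generic class of kernels. Conditional tails are obtained in Section 4, and extremal predictors in Section 5. Section 6 contains examples. The proofs for $\mathbb R^d$ are in the Appendix.

## 2. Lévy-driven random fields

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$, and let $\Lambda$ be a homogeneous Lévy basis on $\mathbb T$. It is the sum of a drift, a Gaussian white noise of variance $\sigma^2\ge0$, and a compensated sum of jumps $r\delta_s$. The pairs $(r,s)$ form a Poisson process of intensity $\rho(r)\,dr\,ds$, with $\int\min(1,r^2)\rho(r)dr<\infty$. For a kernel $f\in C^\infty(\mathbb T)$, consider the stationary field

$$X(t)=\int f(t-s)\,\Lambda(ds).$$

**Assumption 1.**

(i) *$\rho$ is regularly varying at $+\infty$ with index $-1-\alpha$, where $\alpha>0$, and $\rho(-r)/\rho(r)\to\beta\in(0,\infty)$ as $r\to+\infty$.*

(ii) *Either $\sigma>0$, or $\rho(r)\ge|r|^{-1-\varepsilon_0}$ near $0$ for some $\varepsilon_0>0$.*

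This covers non-Gaussian stable noises that are not totally skewed. It also covers Gaussian noise with added Student jumps, which has finite variance when $\alpha>2$. We put

$$h(a)=|a|^{-1-\alpha}\big(\mathbb 1_{\{a>0\}}+\beta\mathbb 1_{\{a<0\}}\big).$$

**Assumption 2.** *The sites $t_0,\dots,t_N$, with $N\ge1$, are distinct, and their differences generate a torsion-free subgroup of $\mathbb T$.*

This holds for almost every design. We predict $X_2=X(t_0)$ from $X_1=(X(t_1),\dots,X(t_N))$. Set $n=N+1$, $Z=(X_2,X_1)$, $u_0=(1,0,\dots,0)\in\mathbb R^n$, and

$$\theta(s)=\big(f(t_i-s)\big)_{0\le i\le N},\qquad F_j(a,s)=\sum_{l=1}^j a_l\,\theta(s_l),\quad (a,s)\in\mathbb R^j\times\mathbb T^j,$$

with $F_0=0$.

**Definition 2.1.** *The hiding number $k$ is the least $j$ such that $u_0$ is a value of $F_j$.*

If the values of $\theta$ span $\mathbb R^n$, then $k\le n$.

**Lemma 2.1.** *Suppose that Assumption 1 holds and that $\theta$ spans $\mathbb R^n$. The vector obtained from $Z$ by removing the jumps with $|r|>1$ has a density in the Schwartz class.*

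*Proof.* Its jumps are bounded, so its characteristic exponent is smooth, with derivatives of polynomial growth. By compactness, there is $c>0$ such that $\{s:|\langle\xi,\theta(s)\rangle|\ge c|\xi|\}$ has measure at least $c$ for every $\xi$. By Assumption 1(ii), the real part of the exponent then grows at least like a positive power of $|\xi|$. Hence the characteristic function is a Schwartz function. □

In particular, $Z$ has a bounded continuous density $p(y,x)$, where $y\in\mathbb R$ and $x\in\mathbb R^N$. We write $p_N(x)=\int p(y,x)dy$, and use $p(y,x)/p_N(x)$ as the conditional density.

We shall use resolution of singularities in the following form. A *unit* is an analytic function without zeros.

**Theorem 2.2** (Hironaka, 1964; see Watanabe, 2009, Theorem 2.3)**.** *Let $\Phi\not\equiv0$ be real analytic near a point of $\mathbb R^L$. There is a proper analytic map $\pi$ from an analytic manifold onto a neighbourhood of that point, which is an isomorphism above $\{\Phi\ne0\}$, with the following property. Around each point of the manifold there are coordinates in which $\Phi\circ\pi$ and the Jacobian $J\pi$ are monomials times units.*

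## 3. Regular kernels

### 3.1. Colliding jumps

Fix $j\ge1$, and put $L=j(d+1)-1$ and $B_j=\mathcal S^{j-1}\times\mathbb T^j$. The next lemma rescales the measures $\sum a_l\delta_{s_l}$ so that they extend smoothly to collisions. It involves neither the kernel nor the sites.

**Lemma 3.1.** *There are finitely many charts with the following properties. Each consists of an open set $\Omega\subset\mathbb R^L$, an analytic map $\pi=(a,s):\Omega\to B_j$, a continuous function $\chi\ge0$ with compact support $Q\subset\Omega$, and a monomial $v^\mu$.*

(i) *The functions $J\pi$ and $a_l$ are monomials times units, and $\pi$ is injective off the coordinate hyperplanes. The sets $\pi(Q)$ cover $B_j$, and for Borel $\psi\ge0$,*

$$\int_{B_j}\psi=\sum_{\text{charts}}\int\psi(\pi(v))\,\chi(v)\,|J\pi(v)|\,dv .$$

(ii) *For every $v\in\Omega$ there is a non-zero distribution $D_v$ on $\mathbb T$, with finite support, such that*

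$$\sum_l a_l(v)\,\varphi(s_l(v))=v^\mu D_v(\varphi),\qquad\varphi\in C^\infty(\mathbb T).\tag{3.1}$$

*The map $\varphi\mapsto(v\mapsto D_v(\varphi))$ is continuous from $C^\infty(\mathbb T)$ to $C^\infty(\Omega)$.*

*Proof.* Choose a basis of the real trigonometric polynomials of degree less than $j$ in each variable. Let $M(a,s)$ be the vector of the sums $\sum_l a_l\varphi(s_l)$, with $\varphi$ in this basis. Apply Theorem 2.2 to $\Phi=|M|^2\prod_l a_l$ near each point of $B_j$.

By unique factorization of analytic germs, each factor of $\Phi\circ\pi$ is locally a monomial times a unit. In particular, $|M|^2\circ\pi$ is $v^{2\mu}$ times a positive unit. Each component of $M\circ\pi$ is then $O(|v^\mu|)$, hence divisible by $v^\mu$. Thus $M\circ\pi=v^\mu\widetilde M$, with $\widetilde M$ analytic and nowhere zero.

Properness and partitions of unity give finitely many charts and the integration formula. The union of the sets $\pi(Q)$ is closed and has full measure, so it is $B_j$. This proves (i).

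For (ii), first let $d=1$. The quotient $(\varphi(s)-\varphi(s'))/(e^{is}-e^{is'})$ extends smoothly across the diagonal, and depends continuously on $\varphi$. By iteration, the same holds for all divided differences in the variable $e^{is}$. Newton's formula gives a polynomial in $e^{is}$ of degree less than $j$ that agrees with $\varphi$ at $s_1,\dots,s_j$. Its coefficients are smooth in these nodes, even where they coincide.

For general $d$, apply this operator in each variable and take the real part. Let $I_s\varphi$ be the coefficient vector of the resulting interpolant. Then $\sum_l a_l\varphi(s_l)=\langle I_s\varphi,M(a,s)\rangle$, so

$$D_v(\varphi)=\langle I_{s(v)}\varphi,\widetilde M(v)\rangle$$

satisfies (3.1) and the continuity statement. By continuity from the set $\{v^\mu\neq0\}$, the distribution $D_v$ is supported in $\{s_1(v),\dots,s_j(v)\}$, and its values on our basis form the non-zero vector $\widetilde M(v)$. □

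### 3.2. Transversality

In each chart, add a real coordinate $v_0$, write $w=(v_0,v)$, and define

$$\Theta_f(v)=\big(D_v(f(t_i-\cdot))\big)_{0\le i\le N},\qquad G_f(w)=\Theta_f(v)-v_0u_0 .$$

Let $K$ be the least integer larger than $2n(1+\alpha)/\alpha$.

**Definition 3.1.** *The kernel $f$ is regular if $\theta$ spans $\mathbb R^n$ and the following holds for every $j\le K$ and every chart. At each zero of $G_f$ in $\mathbb R\times Q$, the derivatives $\partial G_f/\partial v_i$ with $0\le i\le L$ and $v_i\neq0$ span $\mathbb R^n$.*

**Proposition 3.2.** *Under Assumption 2, the regular kernels form an open dense subset of $C^\infty(\mathbb T)$. Moreover, there is a finite-dimensional space $\mathcal P$ of trigonometric polynomials such that, for every smooth $f_0$, the kernel $f_0+P$ is regular for almost every $P\in\mathcal P$.*

*Proof.* We first show that $f\mapsto\Theta_f(v)$ is onto for every $v$. Otherwise, some non-trivial combination $\sum_i\lambda_iD_v^{(i)}$ vanishes, where $D_v^{(i)}$ is $D_v$ translated by $-t_i$.

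By Assumption 2, the group generated by the differences of the sites is isomorphic to some $\mathbb Z^q$. It therefore has a translation-invariant total order, which also orders each coset. Choose a coset meeting the support of $D_v$, and let $s^*$ be the largest support point in it. Let $t_{i^*}$ be the smallest site with $\lambda_{i^*}\ne0$. Then $s^*-t_{i^*}$ lies in the support of exactly one term of the combination, a contradiction.

Trigonometric polynomials are dense, and the sets $Q$ are compact. Hence one finite-dimensional space $\mathcal P$ makes $P\mapsto\Theta_P(v)$ onto for all $v$ near $Q$, in all charts with $j\le K$. Shrink the sets $\Omega$ accordingly.

Let $E$ be the intersection of $\mathbb R\times\Omega$ with a coordinate subspace. The map $(P,w)\mapsto G_{f_0+P}(w)$ is a submersion on $\mathcal P\times E$. By the parametric form of Sard's theorem, $0$ is a regular value of $G_{f_0+P}|_E$ for almost every $P$. There are finitely many sets $E$, so the condition on derivatives holds for almost every $P$.

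Next, choose $s_1,\dots,s_n$ so that the $n^2$ points $t_i-s_l$ are distinct. Enlarge $\mathcal P$, if necessary, so that its elements take arbitrary values at these points. Then $\det(\theta(s_1),\dots,\theta(s_n))$ is a non-zero polynomial in $P$. So $\theta$ spans $\mathbb R^n$ for almost every $P$.

It remains to prove openness, which is clear for the spanning of $\theta$. Suppose that $f_m\to f$, with $f$ regular, and that the condition on derivatives fails for $f_m$ at a zero $w_m$. Along a subsequence, the chart is fixed and $w_m$ tends to a zero $w$ of $G_f$. The non-zero coordinates of $w$ are eventually non-zero at $w_m$, and the corresponding derivatives eventually span $\mathbb R^n$. This is a contradiction. □

From now on, $f$ is regular and $j\le K$. When $v_0v^\mu\ne0$, put

$$\Xi(w)=\Big(\frac{a(v)}{v_0v^\mu},\,s(v)\Big),\qquad\text{so that}\qquad F_j(\Xi(w))=\frac{\Theta_f(v)}{v_0}.\tag{3.2}$$

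By Lemma 3.1, every point at which $F_j\ne0$ equals $\Xi(w)$ for some chart and some $w\in\mathbb R\times Q$. The equation $F_j=u$ thus becomes

$$\Theta_f(v)=v_0u.\tag{3.3}$$

For $u$ near $u_0$, its solutions in $\mathbb R\times Q$ are bounded. As $u\to u_0$, they can therefore accumulate only at zeros of $G_f$.

At such a zero $w^*$, regularity provides $n$ coordinates $w''$, all non-zero at $w^*$, for which $\partial G_f/\partial w''$ is invertible. Call the other coordinates $w'$. Near $(w^*,u_0)$, the implicit function theorem solves (3.3) as

$$w''=\Psi(w',u).\tag{3.4}$$

Differentiating (3.3) shows that $|\det\partial_u\Psi|$ is $|v_0|^n$ times a positive continuous function.

**Proposition 3.3.** *Let $f$ be regular.*

(i) *Some neighbourhood of $u_0$ contains no value of $F_j$ for $j<k$.*

(ii) *The differential $dF_k$ is onto at each point of $F_k^{-1}(u_0)$. In particular, $k\ge n/(d+1)$.*

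*Under Assumption 2, the equality $k=\lceil n/(d+1)\rceil$ holds on a non-empty open set of regular kernels.*

*Proof.* Suppose that $G_f$ has a zero in $\mathbb R\times Q$. By (3.4), it has a nearby zero with no vanishing coordinate. By (3.2), $u_0$ is then a value of $F_j$. So there is no such zero when $j<k$, and (3.3) has no solution for $u$ near $u_0$. This gives (i).

Assertion (ii) follows from $F_k\circ\Xi=u_0+G_f/v_0$ and the regularity of $f$.

Finally, let $j=\lceil n/(d+1)\rceil$, and choose $s_1,\dots,s_j$ with all the points $t_i-s_l$ distinct. The values and gradients of a kernel at these points can be prescribed freely. Choose the vectors $\theta(s_l)$ linearly independent with sum $u_0$, and choose their $jd$ partial derivatives so as to complete a spanning family. Then $F_j$ takes the value $u_0$ at a point where it is a submersion. This persists for nearby kernels, and the regular ones among them have $k=j$. □

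### 3.3. Densities of sums of jumps

Write $JF_j=\det(dF_j\,dF_j^T)^{1/2}$, and let $\mathcal H$ be the Hausdorff measure of dimension $k(d+1)-n$. Every point of $F_k^{-1}(u_0)$ has all $a_l\neq0$, by minimality of $k$.

**Lemma 3.4.** *Let $f$ be regular and $k\le j\le K$. Let $g(a)=|a|^{b}\prod_l|a_l|^{b'}$, with $b,b'\in\mathbb R$, be integrable on the preimage by $F_j$ of some neighbourhood of $u_0$. Then there are a neighbourhood $V$ of $u_0$ and a constant $C$ with the following properties.*

(i) *For every bounded Borel $\psi\ge0$, the image of $\psi g\,da\,ds$ by $F_j$ has on $V$ a density $q_\psi\le C\sup\psi$.*

(ii) *Let $j=k$. Suppose that the functions $\psi_y\ge0$ are uniformly bounded and, as $y\to\infty$, converge locally uniformly on $(\mathbb R\setminus\{0\})^k\times\mathbb T^k$ to a continuous function $\psi$. Then*

$$\lim_{y\to\infty,\;u\to u_0}q_{\psi_y}(u)=\int_{F_k^{-1}(u_0)}\frac{\psi g}{JF_k}\,d\mathcal H<\infty .$$

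*Proof.* Use polar coordinates in $a$, with a radius of either sign, and then Lemma 3.1(i). Substitute $1/(v_0v^\mu)$ for the radius. The measure $g\,da\,ds$ becomes the sum, over the charts, of the images by $\Xi$ of measures

$$\chi(v)\,U(v)\prod_{i=0}^L|v_i|^{\omega_i}\,dw ,$$

where $U$ is positive and continuous, and the $\omega_i$ are real. Since $\pi$ is injective off the coordinate hyperplanes, the image of any one of these measures is at most $g\,da\,ds$, even when the factor $\chi$ is removed.

Cover the zeros of $G_f$ in $\mathbb R\times Q$ by finitely many small boxes in which (3.4) holds. For $V$ small, these boxes contain all solutions of (3.3) in $\mathbb R\times Q$ with $u\in V$.

Consider the box centred at $w^*$, and let $I=\{i:v_i^*=0\}$. The coordinates indexed by $I$ belong to $w'$. In the variables $(w',u)$, the measure without $\chi$ is

$$\widetilde U(w',u)\prod_{i\in I}|v_i|^{\widetilde\omega_i}\,dw'\,du,$$

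where $\widetilde U$ is continuous, and bounded above and away from zero. Its mass over $u\in V$ is finite by hypothesis. Hence $\widetilde\omega_i>-1$ for every $i\in I$.

A partition of unity now expresses the required density as a finite sum

$$q_\psi(u)=\sum\int\psi\big(\Xi(w',\Psi(w',u))\big)\,\zeta(w',u)\prod_{i\in I}|v_i|^{\widetilde\omega_i}\,dw',\tag{3.5}$$

over bounded boxes, with $\zeta\ge0$ bounded and continuous. The product is integrable and does not depend on $u$. This proves (i).

For almost every $w'$, the argument of $\psi$ in (3.5) is continuous in $u$ and has all $a_l\ne0$. By dominated convergence, the limit in (ii) is $q_\psi(u_0)$. This is the integral of $\psi$ against a fixed finite measure on $F_k^{-1}(u_0)$.

To identify that measure, take $\psi$ continuous with compact support in $(\mathbb R\setminus\{0\})^k\times\mathbb T^k$. By Proposition 3.3(ii), the coarea formula gives a second continuous version of $q_\psi$ near $u_0$. The two versions agree at $u_0$, so the measure is $(g/JF_k)\,d\mathcal H$. □

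## 4. Conditional tails

### 4.1. Generic smooth kernels

**Theorem 4.1** (Conditional tail index)**.** *Let Assumptions 1 and 2 hold, and let $f$ belong to the open dense set of regular kernels. Its hiding number satisfies $(N+1)/(d+1)\le k\le N+1$, and the constants*

$$C^\pm=\frac1{k!}\int_{F_k^{-1}(u_0)}\frac{\prod_{l=1}^k h(\pm a_l)}{JF_k(a,s)}\,d\mathcal H(a,s)\tag{4.1}$$

*are positive and finite. As $y\to+\infty$, locally uniformly in $x\in\mathbb R^N$,*

$$p(\pm y,x)\sim C^\pm\,y^{-N-1}\big(y\rho(y)\big)^k.\tag{4.2}$$

*Consequently, for every $x$, with $\kappa=N+k\alpha$,*

$$\mathbb P(\pm X_2>y\mid X_1=x)\sim\frac{C^\pm}{\kappa\,p_N(x)}\,y^{-N}\big(y\rho(y)\big)^k .\tag{4.3}$$

*Proof.* The bounds on $k$ have been proved. We treat the upper tail; the lower one follows by replacing $\Lambda$ with $-\Lambda$. Write $z=(y,x)$. The right-hand side of (4.2) is regularly varying with index $-n-k\alpha\ge-n(1+\alpha)$.

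*Decomposition.* Choose $\eta\in(0,1/2)$ with $\eta(1+2\alpha)K<\alpha/2$, and put $R=y^{1-\eta}$. Let $\lambda_R$ be the expected number of jumps with $|r|>R$. Let $Z_R$ be $Z$ with these jumps removed, and let $p_R$ be its density. Then

$$p(z)=e^{-\lambda_R}\sum_{j\ge0}P_j,\qquad P_j=\frac1{j!}\int_{\min|r_l|>R}p_R\big(z-F_j(r,s)\big)\prod_l\rho(r_l)\,dr\,ds,$$

and $\lambda_R=O(y^{-\alpha/2})$.

The vector $Z_R$ is the independent sum of the vector of Lemma 2.1 and a compound Poisson vector. The latter has bounded intensity and jumps of size $O(R)$, so it needs at least $cy^\eta$ jumps to reach a size proportional to $y$. It follows that $p_R$ is bounded uniformly in $R$, and that $Z_R/y\to0$ in probability. It also follows that, for each $\varepsilon>0$,

$$\sup_{|z'|>\varepsilon y}p_R(z')=O(y^{-\infty}),$$

meaning that it decays faster than every power of $y$.

*More than $K$ jumps.* These terms add up to $O(\lambda_R^{K})=O(y^{-K\alpha/2})$. They are negligible by the choice of $K$.

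*Fewer than $k$ jumps.* In each remaining term, we may restrict the integral to $|z-F_j|\le\varepsilon y$, at a cost $O(y^{-\infty})$. For $\varepsilon$ small, Proposition 3.3(i) therefore disposes of the terms with $j<k$.

For $k\le j\le K$, substitute $r=ya$. We obtain

$$P_j=\frac{(y\rho(y))^j}{j!\,y^{n}}\;\mathbb E\Big[q_{j,y}\Big(\frac{z-Z_R}{y}\Big);\ |Z_R|\le\varepsilon y\Big]+O(y^{-\infty}).\tag{4.4}$$

Here $q_{j,y}$ is the density near $u_0$ of the image by $F_j$ of $m_{j,y}(a)\,da\,ds$, where

$$m_{j,y}(a)=\prod_l\mathbb 1_{\{|a_l|>y^{-\eta}\}}\frac{\rho(ya_l)}{\rho(y)} .$$

Its existence follows from the applications of Lemma 3.4 below. We take $\varepsilon$ so small that the ball of radius $2\varepsilon$ around $u_0$ lies in each of the finitely many neighbourhoods $V$ they provide.

*Between $k+1$ and $K$ jumps.* Put $\delta=\min(1,\alpha/(4j))$. Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) give

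$$m_{j,y}(a)\le Cy^{\eta(1+2\alpha)j}\prod_l(1+|a_l|)^{-1-\alpha/2}\le C'y^{\eta(1+2\alpha)j}g(a),$$

where $g(a)=|a|^{-\alpha/2}\prod_l|a_l|^{\delta-1}$. This function is integrable on the unit sphere and homogeneous of degree less than $-j$. Also, $|a|$ is bounded away from zero when $F_j$ is near $u_0$. So Lemma 3.4(i) applies, and $q_{j,y}=O(y^{\eta(1+2\alpha)K})$. Since $(y\rho(y))^{j-k}=O(y^{-\alpha/2})$, these terms are negligible by the choice of $\eta$.

*Exactly $k$ jumps.* When $F_k$ is near $u_0$, every $|a_l|$ is at least some $\delta'>0$. Indeed, removing a smaller term would contradict Proposition 3.3(i). Hence $g(a)=\prod_l|a_l|^{-1-\alpha/2}$ satisfies the hypothesis of Lemma 3.4.

Let $\zeta$ be a continuous cutoff, equal to $1$ when $\min|a_l|\ge\delta'$ and to $0$ when $\min|a_l|\le\delta'/2$. By Potter's bounds and the uniform convergence theorem, the functions $\psi_y=\zeta m_{k,y}/g$ are uniformly bounded for large $y$, and converge locally uniformly to $\zeta\prod_l h(a_l)/g$. Lemma 3.4 shows that $q_{k,y}$ is uniformly bounded on $V$, and that

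$$q_{k,y}(u)\to k!\,C^+<\infty\qquad(y\to\infty,\ u\to u_0).$$

The constant is positive because $F_k^{-1}(u_0)$ is a non-empty submanifold of dimension $k(d+1)-n$. Bounded convergence in (4.4) gives (4.2).

Finally, (4.2) and the boundedness of $p$ imply $0<p_N(x)<\infty$. Karamata's theorem gives (4.3). □

**Remark 1** (Shape of an unobserved extreme)**.** The proof shows that, given $Z=(y,x)$, exactly $k$ jumps exceed $y^{1-\eta}$ in absolute value, with probability tending to one. List them in random order and divide their sizes by $y$. They converge in law to the measure in (4.1), normalized to have mass one. To see this, multiply $\psi_y$ by a bounded continuous test function in the last step.

### 4.2. Stable fields on $\mathbb R^d$

Now let $\Lambda$ be a symmetric stable noise on $\mathbb R^d$, so that $\rho(r)=c_0|r|^{-1-\alpha}$ with $0<\alpha<2$. Let $X(t)=\int f(t,s)\Lambda(ds)$ and $\theta(s)=(f(t_i,s))_{0\le i\le N}$. We call $\theta$ *non-degenerate* if $\int|\theta|^\alpha<\infty$ and no linear hyperplane contains almost all its values.

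Globally subanalytic functions include semialgebraic functions, such as rational and piecewise polynomial kernels. They also include analytic functions restricted to compact boxes.

**Theorem 4.2.** *Let the noise be symmetric stable, and let $\theta$ be non-degenerate and globally subanalytic. There are $\kappa\in[\alpha,N+(N+1)\alpha]$, an integer $m\ge0$ and a function $H:\mathbb R^N\to(0,\infty)$ such that, for every $x$,*

$$p(\pm y,x)\sim H(\pm x)\,y^{-\kappa-1}(\log y)^m,\qquad y\to+\infty .$$

The proof is in Section 8.

## 5. Extremal Expectiles

For an integrable variable $Y$, the expectile of level $\tau\in(0,1)$ is the solution $e$ of

$$\tau\,\mathbb E(Y-e)_+=(1-\tau)\,\mathbb E(e-Y)_+ \tag{5.1}$$

(Newey and Powell, 1987). In Theorem 4.1 we have $\kappa>1$. Conditional expectiles therefore exist even when the field has no mean.

Let $A(y)=y^{-N}(y\rho(y))^k$. It is regularly varying with index $-\kappa$, so we may choose $y_\tau\to\infty$ with $A(y_\tau)\sim1-\tau$ as $\tau\to1$. If $\rho(r)\sim c_0r^{-1-\alpha}$, we may take $y_\tau=(c_0^k/(1-\tau))^{1/\kappa}$.

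**Definition 5.1** (Extremal predictors)**.**

$$\hat e_{\tau\uparrow}(x)=\left(\frac{C^+}{\kappa(\kappa-1)p_N(x)}\right)^{1/\kappa}y_\tau,\qquad
\hat e_{\tau\downarrow}(x)=-\left(\frac{C^-}{\kappa(\kappa-1)p_N(x)}\right)^{1/\kappa}y_{1-\tau}.$$

**Theorem 5.1.** *Under the hypotheses of Theorem 4.1, for every $x$,*

$$\hat e_{\tau\uparrow}(x)\underset{\tau\to1}{\sim}e_\tau(X_2\mid X_1=x),\qquad \hat e_{\tau\downarrow}(x)\underset{\tau\to0}{\sim}e_\tau(X_2\mid X_1=x).$$

*The same holds under the hypotheses of Theorem 4.2 if $\kappa>1$, with $A(y)=y^{-\kappa}(\log y)^m$ and with $H(\pm x)$ in place of $C^\pm$.*

*Proof.* The argument is standard once the tail is known (compare Bellini et al., 2014). Let $Y$ have the conditional law. Its expectile $e_\tau$ tends to infinity as $\tau\to1$. As $e\to\infty$, we have $\mathbb E(e-Y)_+\sim e$, and two applications of Karamata's theorem give

$$\mathbb E(Y-e)_+\sim\frac{C^+\,eA(e)}{\kappa(\kappa-1)p_N(x)} .$$

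Thus (5.1) gives $A(e_\tau)\sim A(\hat e_{\tau\uparrow}(x))$. Since $A$ is regularly varying with non-zero index, $e_\tau\sim\hat e_{\tau\uparrow}(x)$. The other cases are identical. □

For a regular kernel and $N>d$, we have $k\ge2$. A predictor growing at the Student rate $(1-\tau)^{-1/(N+\alpha)}$ then overestimates the true expectile by a factor tending to infinity.

## 6. Examples

In this section the noise is symmetric stable on $\mathbb R^d$. The calculations are in Section 8.

**Proposition 6.1** (Gaussian kernel)**.** *Let $d=1$ and $f(t,s)=e^{-(t-s)^2/2}$, with any distinct sites. Let $\Delta(s)=\det(\theta(s_1),\dots,\theta(s_n))$, and let $\Delta_l(s)$ be the minor obtained by deleting the row of $t_0$ and the column of $s_l$. Then (4.2), pointwise in $x$, and the conclusion of Theorem 5.1 hold with $k=N+1$ and*

$$C^\pm=\frac1{n!}\int_{\mathbb R^n}|\Delta|^{n(1+\alpha)-1}\prod_{l=1}^n|\Delta_l|^{-1-\alpha}\,ds<\infty .$$

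The next examples show that a rough kernel may stop the growth of $\kappa$ with $N$, and that the logarithm in Theorem 4.2 can occur.

**Proposition 6.2.**

(i) *If $d\ge2$ and $f(t,s)=\mathbb 1_{\{|t-s|\le1\}}$, then $\kappa\le1+2\alpha$ for every $N$ and all distinct sites.*

(ii) *If $d=N=1$ and $\theta(s)=(s,s^2)\mathbb 1_{[0,1]}(s)$, then $\kappa=1+2\alpha$ and $m=1$.*

| Field | Conditional tail index $\kappa$ |
|---|---|
| Student elliptical, $\alpha$ degrees of freedom | $N+\alpha$ |
| Regular kernel on the torus | $N+k\alpha$ |
| A non-empty open set of regular kernels | $N+\lceil (N+1)/(d+1)\rceil\,\alpha$ |
| Gaussian kernel on $\mathbb R$, stable noise | $N+(N+1)\alpha$ |
| Indicator of a ball, $d\ge2$, stable noise | at most $1+2\alpha$ |

Table 1. Conditional tail indices for a marginal tail index $\alpha$. The first row is from Maume-Deschamps et al. (2018).

## 7. Conclusion

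For generic smooth moving averages on the torus, under Assumptions 1 and 2, extreme conditional expectiles are governed by the number of jumps needed to escape the observation network. This number gives the exponent, and an integral over the escaping configurations gives the constant.

Some questions remain. Regularity is generic, but we have no practical test of it for a prescribed kernel. On $\mathbb R^d$, we have computed the exponent only in examples. We have not studied rates of convergence, or the estimation of the kernel and the noise.

## 8. Appendix

Throughout, the noise is symmetric stable and $\theta$ is non-degenerate. Constants may depend on the law of $Z$, and $\asymp$ means comparison up to such constants.

**A domination lemma.** We use the conditionally Gaussian series representation (Samorodnitsky and Taqqu, 1994), and select a basis of maximal volume, as in Auerbach's lemma.

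Let $\nu$ be the image of $c_1r^{-1-\alpha}dr\,ds$, $r>0$, by $(r,s)\mapsto r\theta(s)$, with the origin removed. Choose $c_1$ so that multiplying $r$ by an independent standard normal variable gives the intensity $\rho$. Let $\Pi$ be a Poisson process of intensity $\nu$, and put $S=\sum_{\xi\in\Pi}\xi\xi^T$. Then $p(z)=\mathbb E\varphi_S(z)$, where $\varphi_S$ is the $\mathcal N(0,S)$ density.

Almost surely, $\Pi$ contains a basis and has finitely many points outside each neighbourhood of $0$. Hence finitely many ordered $n$-tuples of its points maximize $|\det|$. For an invertible matrix $B=(z_1,\dots,z_n)$, consider these maximizers in $\Pi\cup\{z_1,\dots,z_n\}$. Let $W_B$ be the reciprocal of their number if $B$ is one of them, and $0$ otherwise. The Mecke formula (Last and Penrose, 2017, Theorem 4.4) gives

$$p(z)=\int I(B,z)\,\nu^{\otimes n}(dB),\qquad I(B,z)=\mathbb E\big[\varphi_{BB^T+S}(z)\,W_B\big].\tag{8.1}$$

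**Lemma 8.1.** *Let $z_i^*$ be the rows of $B^{-1}$, and put $b_i=|z_i^*|+|\langle z_i^*,z\rangle|$. There are $c,C,\delta>0$ such that*

$$c\,\mathbb 1_{\{\max b_i\le\delta\}}\le|\det B|\,I(B,z)\le C\prod_i(1+b_i)^{-3}.$$

*Proof.* Put $g(\xi)=\max_i|\langle z_i^*,\xi\rangle|$ and $V=\sum_{\xi\in\Pi}g(\xi)^2$. By homogeneity, $\nu(g>u)=\ell u^{-\alpha}$ for some $\ell$. By non-degeneracy, $\ell\asymp\max_i|z_i^*|^\alpha$. Also,

$$BB^T\le BB^T+S\le(1+nV)BB^T.\tag{8.2}$$

It follows that

$$|\det B|\,\varphi_{BB^T+S}(z)\le C(1+V)^{3n/2}(1+|B^{-1}z|)^{-3n}.$$

By Cramer's rule, $W_B>0$ forces $g\le1$ on $\Pi$. For $\varepsilon$ small, depending only on $\alpha$,

$$\mathbb E\big[e^{\varepsilon V};\,g\le1\text{ on }\Pi\big]=\exp\Big(-\ell+\ell\alpha\int_0^1(e^{\varepsilon u^2}-1)u^{-1-\alpha}du\Big)\le e^{-\ell/2}.$$

This proves the upper bound.

On $\{nV<1\}$, every $\xi\in\Pi$ has $|B^{-1}\xi|<1$, so $W_B=1/n!$ by Hadamard's inequality. Since $V/\ell^{2/\alpha}$ has a fixed law, this event has probability at least $1/2$ when $\max b_i\le\delta$ and $\delta$ is small. The lower bound then follows from (8.2). □

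Let $\theta_i^*$ be the basis dual to $(\theta(s_1),\dots,\theta(s_n))$, and let $\Delta$ be the determinant of the latter. Integrating Lemma 8.1 over the $n$ radii, which is possible because $\alpha<2$, gives

$$p(z)\asymp q(z):=\int_{\Delta\ne0}|\Delta|^{-1}\prod_i\big(|\theta_i^*|+|\langle\theta_i^*,z\rangle|\big)^{-1-\alpha}ds .\tag{8.3}$$

The triangle inequality gives

$$q(z+z')\le(1+|z'|)^{n(1+\alpha)}q(z).\tag{8.4}$$

**Proof of Theorem 4.2.** A function is *power-constructible* if it belongs to the algebra generated by real powers and logarithms of positive globally subanalytic functions. Cluckers et al. (2024, Theorem 2.4) prove that a parametric integral of such a function agrees with a power-constructible function wherever it converges absolutely. By Puiseux expansion, a power-constructible function of $y$ is either zero for large $y$, or equivalent to $cy^b(\log y)^m$ with $c\neq0$, $b\in\mathbb R$ and $m$ a non-negative integer.

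This applies to $q(yu_0)$, which is therefore equivalent to a positive multiple of some

$$E(y)=y^{-\kappa-1}(\log y)^m .$$

By (8.4), $\kappa+1\le n(1+\alpha)$. Since $\mathbb P(X_2>y)=O(y^{-\alpha})$, (8.3) and (8.4) also give $\kappa\ge\alpha$.

Let $\nu_1$ be the Lévy measure of $Z$ restricted to $\{|z|>1\}$, and let $\lambda$ be its mass. Then $p=p^0*\Gamma$, where $\Gamma=e^{-\lambda}\sum_j\nu_1^{*j}/j!$. The function $p^0$ is a Schwartz function, by the argument of Lemma 2.1.

Estimate (8.3) also holds, with the same $q$, for the noise with jump density $2\rho$. The part of the corresponding vector made of jumps of norm at most one lies in a fixed ball with probability at least $1/2$. Together with (8.4), this gives

$$\frac{2^j}{j!}\,\nu_1^{*j}\big(B(z,1)\big)\le Cq(z),\qquad j\ge0,\ z\in\mathbb R^n.\tag{8.5}$$

For a bounded box $\mathcal B$, the function $y\mapsto\nu_1^{*j}(yu_0+\mathcal B)$ is the integral of $\prod_l\rho(r_l)$ over a globally subanalytic family of sets. It is thus power-constructible. It is also $O(E(y))$ by (8.5), so its ratio to $E(y)$ converges.

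The factor $2^j$ in (8.5) allows summation over $j$ by dominated convergence. Hence the measures $\Gamma_y=\Gamma(yu_0+\cdot)/E(y)$ converge on every bounded box. By (8.4) and (8.5), they satisfy

$$\Gamma_y(B(z,1))\le C(1+|z|)^{n(1+\alpha)}$$

for large $y$. Approximating the Schwartz function $p^0$ by step functions, we conclude that

$$\frac{p(y,x)}{E(y)}=\int p^0\big((0,x)-z\big)\,\Gamma_y(dz)$$

has a finite limit $H(x)$. It is positive by (8.3) and (8.4). Finally, $p(-y,x)=p(y,-x)$. □

**Proof of Proposition 6.1.** Let $\mathcal V$ denote the Vandermonde determinant. The formula of Harish-Chandra (1957) writes $\det(e^{t_is_l})$ as a constant times $\mathcal V(t)\mathcal V(s)$ times the average of $\exp\operatorname{tr}(\operatorname{diag}(t)\,U\operatorname{diag}(s)\,U^*)$ over unitary matrices $U$. Hence

$$|\Delta(s)|=|\mathcal V(s)|\exp\big(-|s|^2/2+O(1+|s|)\big),$$

and the same holds for each $\Delta_l$ in its $N$ variables.

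These minors do not vanish at distinct points, so $k=N+1$. The integrand defining $C^\pm$ equals

$$|\mathcal V(s)|^{1+2\alpha}\exp\big(-\alpha|s|^2/2+O(1+|s|)\big),$$

which is integrable.

Replace $B$ by $yB$ in (8.1). With $z=(y,x)$, this gives

$$y^{n(1+\alpha)}p(z)=\int y^nI(yB,z)\,\nu^{\otimes n}(dB).$$

For fixed $B$, we have $W_{yB}\to1/n!$ almost surely. So the integrand tends to $\varphi_{BB^T}(u_0)/n!$ by bounded convergence. By Lemma 8.1, it is at most

$$C_x|\det B|^{-1}\prod_i(1+|\langle z_i^*,u_0\rangle|)^{-3}.$$

Since $|\langle\theta_l^*,u_0\rangle|=|\Delta_l/\Delta|$, the integral of this bound is a finite multiple of $C^+$. By the choice of $c_1$, the integral of the limit is $c_0^nC^+$. Dominated convergence and symmetry give (4.2), and the proof of Theorem 5.1 applies. □

**Proof of Proposition 6.2.** (i) Since $d\geq 2$, some unit sphere passes through $t_0$ and no other site. Moving its centre slightly gives two values of $\theta$ that differ by $u_0$, each taken on a set of positive measure. The same argument at the other sites shows that $\theta$ is non-degenerate.

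So there is a basis of values of $\theta$, each taken on a set of positive measure, in which $u_0$ has at most two non-zero coordinates. By (8.3), $p(y,0)\ge cy^{-2-2\alpha}$ for $y\ge1$.

(ii) Put $w_y(s)=s^\alpha(1+ys)^{-1-\alpha}$. Then (8.3) gives

$$p(y,0)\asymp\int_0^1\!\!\int_0^1|s-s'|^{1+2\alpha}w_y(s)w_y(s')\,ds\,ds'.$$

As $y\to\infty$, we have $\int_0^1 w_y\asymp y^{-1-\alpha}\log y$ and $\int_0^1 s^{1+2\alpha}w_y\asymp y^{-1-\alpha}$. For an upper bound, use $|s-s'|\le\max(s,s')$. For a lower bound, restrict to $s\le1/3$ and $s'\ge2/3$. Both give the order $y^{-2-2\alpha}\log y$. □
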